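# A POSTERIORI BOUNDS BY LINEARIZATION FOR STRONGLY MONOTONE VARIATIONAL INEQUALITIES, WITH AND WITHOUT LAGRANGE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a variational inequality with a strongly monotone Lipschitz operator and finitely many smooth convex constraints, we estimate the distance to the solution by the residual of one projection onto the linearized constraints. When the constraint gradients are Lipschitz and a Lagrange multiplier exists, we find the best constant in this estimate. We then drop both the Slater condition and the existence of multipliers, imposing additional structure only on the constraints that vanish on the whole feasible set. In particular, for every consistent system of convex quadratic inequalities in $\mathbb R^n$ and every such operator, the exact exponent of the estimate is $\min\{1,2^{1-\nu}\}$, where $\nu$ is the number of reduction steps after which a multiplier appears. For these systems a linear bound therefore holds if and only if $\nu\le1$. The exponent carries over to quasi-variational inequalities with a slowly translated feasible set.

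2020 *Mathematics Subject Classifications.* 49J40, 65K15, 90C33.

*Key words and Phrases.* Variational inequality, A posteriori bounds, Linearization, Facial reduction.

---

Let $H\neq\{0\}$ be a real Hilbert space. We study the problem of finding $x_*\in C$ with

$$\langle F(x_*),y-x_*\rangle\ge0,\quad\forall y\in C,\tag{1}$$

where

$$C=\{x\in C_0: g_i(x)\le0,\ i=1,\dots,m\}\ne\emptyset.\tag{2}$$

Here $C_0$ is closed and convex, and the functions $g_i:H\to\mathbb R$ are convex and Fréchet differentiable. Throughout the paper $F:H\to H$ satisfies

$$\langle F(x)-F(y),x-y\rangle\ge\alpha\|x-y\|^2,\qquad\|F(x)-F(y)\|\le L\|x-y\|,\tag{3}$$

with $0<\alpha\le L$, so that $x_*$ exists and is unique. In the last section the set may depend on the unknown, which gives the quasi-variational inequality

$$x_*\in C(x_*),\qquad\langle F(x_*),y-x_*\rangle\ge0,\quad\forall y\in C(x_*).\tag{4}$$

Pang [10] estimated $\|z-x_*\|$ by projection residuals for polyhedral $C$. For nonlinear constraints, Jaćimović and Krnić [5, Theorem 2] gave a linear bound by the residual of a projection onto the linearized constraints, under the Slater condition. Local estimates for a step of this kind in nonlinear programming, under the Mangasarian–Fromovitz condition, appear in Anitescu [2]. The primal-dual bounds of Hager and Gowda [4] and of Kanzow and Steck [6] cover other degenerate or infinite-dimensional problems, but they too start from a Lagrange multiplier.

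Without constraint qualifications, Hölder bounds are known for the distance to the *feasible set* in terms of constraint violations. See Wang and Pang [14] and Ngai and Théra [9] for quadratic systems, Sturm [12] for matrix inequalities, and [15] for convex polynomials.

In this paper we first find the best constant in the bound of [5] (Theorem 1). Our main results, Theorems 2 and 3, concern the same residual when multipliers need not exist. For convex quadratic constraints in $\mathbb R^n$ they determine the exponent of each individual problem, and not only the worst exponent in a class.

## 1 Linearized Projection Measure and the Best Constant

For $z\in H$ and a fixed $\beta>0$ put

$$\widehat C(z)=\{y\in C_0: g_i(z)+\langle g_i'(z),y-z\rangle\le0,\ i=1,\dots,m\},$$

$$r(z)=z-\Pi_{\widehat C(z)}(z-\beta F(z)),\tag{5}$$

where $\Pi$ denotes the metric projection. By convexity, $C\subseteq\widehat C(z)$. The residual of [5], with a coercive symmetric operator $G$, is (5) for the operator $G^{-1}F$, the inner product $\langle G\cdot,\cdot\rangle$ and $\beta=1$.

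A *multiplier* is a vector $\lambda\in\mathbb R^m_+$ such that $\lambda_ig_i(x_*)=0$ for all $i$ and

$$\Big\langle F(x_*)+\sum_i\lambda_ig_i'(x_*),\,y-x_*\Big\rangle\ge0,\quad\forall y\in C_0.\tag{6}$$

**Theorem 1.** *Suppose that each $g_i'$ is Lipschitz with constant $L_i$ and that a multiplier $\lambda$ exists. Put $\Lambda=\sum_i\lambda_iL_i$. Then, for all $z\in H$,*

$$\frac{\|r(z)\|}{1+\beta L+\beta\Lambda}\le\|z-x_*\|\le k_*\|r(z)\|,\tag{7}$$

*where*

$$k_*=\frac{\sqrt{1+2\alpha\beta+\beta^2L^2}+\sqrt{1-2\alpha\beta+\beta^2L^2+2\alpha\beta^2\Lambda}}{2\alpha\beta}.\tag{8}$$

*For all $0<\alpha\le L$, $\beta>0$ and $\Lambda\ge0$ there is a problem in $\mathbb R^2$, with one constraint satisfying the Slater condition, for which the right inequality in (7) is an equality at some $z\ne x_*$.*

**Proof.** Write $r=r(z)$, $p=z-r$, $e=z-x_*$, $w=\beta(F(z)-F(x_*))$ and $f=\sum_i\lambda_ig_i$. Since $x_*\in\widehat C(z)$, we have $\langle r-\beta F(z),p-x_*\rangle\ge0$. Adding (6), taken at $y=p$ and multiplied by $\beta$, gives

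$$\langle w,e\rangle+\|r\|^2\le\langle r,e+w\rangle+\beta\langle f'(x_*),p-x_*\rangle.\tag{9}$$

We have $f(x_*)=0$, and $p\in\widehat C(z)$ gives $f(z)\le\langle f'(z),r\rangle$. The last inner product in (9) can therefore be estimated in two ways:

$$\langle f'(x_*),p-x_*\rangle\le f(z)-\langle f'(x_*),r\rangle\le\langle f'(z)-f'(x_*),r\rangle\le\Lambda\|e\|\|r\|,$$

$$\langle f'(x_*),p-x_*\rangle\le f(p)\le f(z)-\langle f'(z),r\rangle+\tfrac\Lambda2\|r\|^2\le\tfrac\Lambda2\|r\|^2.$$

The first estimate and (9) prove the left inequality in (7). The second gives

$$\langle w,e\rangle+\Big(1-\frac{\beta\Lambda}2\Big)\|r\|^2\le\langle r,e+w\rangle.\tag{10}$$

Let $e\ne0$, $s=\langle w,e\rangle/\|e\|^2$ and $t=\|w\|/\|e\|$, so that $\alpha\beta\le s\le t\le\beta L$. By (10), $r\ne0$, and $u=\|e\|/\|r\|$ satisfies

$$su^2-\sqrt{1+2s+t^2}\,u+1-\frac{\beta\Lambda}2\le0.$$

Hence

$$u\le\kappa(s,t):=\frac{\sqrt{1+2s+t^2}+\sqrt{1-2s+t^2+2\beta\Lambda s}}{2s}.$$

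For $0<s\le t$ the function $\kappa$ increases in $t$. It decreases in $s$, because $(1+2s+t^2)/s^2$, $(1-2s+t^2)/s^2$ and $1/s$ do. Thus $u\le\kappa(\alpha\beta,\beta L)=k_*$.

To obtain equality, let $A$ be a $2\times2$ matrix satisfying (3), and let $z$ be a unit vector. Put

$$w=\beta Az,\quad s=\langle w,z\rangle,\quad t=\|w\|,\quad r=\frac{z+w}{\kappa(s,t)\|z+w\|},\quad p=z-r,\quad v=\frac{w-r}\beta.$$

Then (10) is an equality for $e=z$, which means that $\langle v,p\rangle=\Lambda\|r\|^2/2$. Moreover,

$$\|r\|\le\frac{2s}{\|z+w\|+\|z-w\|}=\frac{\|z+w\|-\|z-w\|}2\le\frac{\langle z,z+w\rangle}{\|z+w\|},$$

so $\langle r,p\rangle\ge0$. Take $C_0=\mathbb R^2$ and

$$F(x)=Ax-v,\qquad g(x)=\langle v,x\rangle+\frac\Lambda{2\|r\|^2}\big(\max\{0,\langle r,x-p\rangle\}\big)^2.$$

The function $g$ is convex, $g'$ is $\Lambda$-Lipschitz, $g(0)=0$ and $g'(0)=v$. Hence $x_*=0$, with multiplier $1$. Also $z-\beta F(z)=p$ and

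$$g(z)+\langle g'(z),p-z\rangle=\langle v,p\rangle-\Lambda\|r\|^2/2=0.$$

Consequently $r(z)=r$ and $\|z-x_*\|=\kappa(s,t)\|r(z)\|$.

The Slater condition holds if $v\ne0$. If $v=0$, then $\Lambda=0$, and we use $g\equiv-1$ instead. Finally, for

$$A=\begin{pmatrix}\alpha&-\sqrt{L^2-\alpha^2}\\ \sqrt{L^2-\alpha^2}&\alpha\end{pmatrix}$$

we have $\kappa(s,t)=k_*$. □

**Remark 1.** For $\Lambda=0$ and $\alpha<L$, the constant $k_*$ is strictly smaller than $k_1$ in [5, Theorem 1].

The constant $k_L$ printed in [5, Theorem 2] needs a correction. Its derivation uses inequality (20) of that paper, which is a property of gradient operators. For $\Lambda=0$, $G=\beta^{-1}\mathrm{Id}$ and $\beta\to\infty$, that constant tends to $(L+\alpha)^2/(4L\alpha)$. The attained value $k_*^2$ tends to $L^2/\alpha^2$, which is larger when $\alpha<L$.

If $F$ is a gradient, then $t^2\le\beta(\alpha+L)s-\alpha\beta^2L$, with equality for a symmetric $A$ with eigenvalues $\alpha$ and $L$. Our proof thus shows that the best constant for gradients is

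$$\max_{\alpha\beta\le s\le\beta L}\kappa\Big(s,\sqrt{\beta(\alpha+L)s-\alpha\beta^2L}\Big).$$

**Remark 2.** If a Slater point $\bar x\in C_0$ is known, the usual estimate of multipliers makes (7) computable. Indeed, (6), convexity and (3) give

$$\sum_i\lambda_i|g_i(\bar x)|\le\langle F(x_*),\bar x-x_*\rangle\le\frac{\|F(\bar x)\|^2}{4\alpha},\qquad\text{so}\qquad\Lambda\le\frac{\|F(\bar x)\|^2}{4\alpha}\max_i\frac{L_i}{|g_i(\bar x)|}.$$

## 2 Linearization without Lagrange Multipliers

In this section $C_0=H$, and the $g_i'$ are Lipschitz on bounded sets. A polyhedral $C_0$ is also covered, since its inequalities can be listed among the $g_i$ without changing $r$. Let

$$E=\{i: g_i(x)=0\text{ for all }x\in C\}.$$

The Slater condition says that $E=\emptyset$. We replace it by one of the following conditions, each of which holds trivially when $E=\emptyset$.

**(A)** For $i\in E$ we have $g_i(x)=\langle v_i,x\rangle+\varphi_i(P_ix)$, where $P_i$ is the orthogonal projector onto a closed subspace $S_i$, possibly $\{0\}$, and $\varphi_i$ is strictly convex on $S_i$. The sum of every subfamily of the $S_i$ is closed.

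**(B)** Condition (A) holds, and each $\varphi_i$ is strongly convex on bounded subsets of $S_i$.

**(Q)** Condition (B) holds, and each $\varphi_i$ is quadratic.

In $\mathbb R^n$, the representation in (A) is Rockafellar's faithful convexity [11], which every real-analytic convex function has. Condition (B) is a composite structure of the kind used by Luo and Tseng [7]. Condition (Q) holds for *every* system of convex quadratic and affine inequalities in $\mathbb R^n$.

Assume (A), and move the origin so that $x_*=0$. Put

$$n_*=-F(0),\quad I=\{i:g_i(0)=0\},\quad b_i=g_i'(0),\quad h_i(x)=g_i(x)-g_i(0)-\langle b_i,x\rangle\ge0.$$

Then $\langle n_*,x\rangle\le0$ on $C$. For $i\in E$ we have $h_i(x)=h_i(P_ix)$ and $h_i'(x)\in S_i$. If also $x\in C$, then $g_i$ vanishes on the segment $[0,x]$, so strict convexity gives

$$P_ix=0\qquad(i\in E,\ x\in C).\tag{11}$$

We use the classical reduction procedure of Abrams and Kerzner [1], a form of facial reduction [3] (compare [14]). Start from $I_0=\emptyset$. Given $I_j\subseteq E$, put

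$$R_j=\sum_{i\in I_j}S_i,\qquad K_j=R_j+\Big\{\sum_{i\in I}\mu_ib_i:\mu\in\mathbb R^I_+\Big\}.$$

Let $I_{j+1}$ be the union of the supports of all $\mu\in\mathbb R_+^I$ with $\sum_i\mu_ib_i\in R_j$. Adding such vectors, we obtain one whose support is exactly $I_{j+1}$.

For any such $\mu$ and any $x\in C$, (11) gives

$$0\ge\sum_i\mu_ig_i(x)\ge\Big\langle\sum_i\mu_ib_i,x\Big\rangle=0.$$

Hence $I_{j+1}\subseteq E$, and the procedure is well defined. By induction the sets $I_j$ increase. The convex cones $K_j$ are closed, being finitely generated modulo a closed subspace.

Every vector of the polar cone $K_j^\circ$ is orthogonal to $R_j$ and to the $b_i$ with $i\in I_{j+1}$. For $i\in I\setminus I_{j+1}$ we have $-b_i\notin K_j$. Separating each such $-b_i$ from $K_j$ and adding the separating vectors, we find $d_j$ with

$$d_j\perp R_j,\qquad\langle b_i,d_j\rangle=0\ \ (i\in I_{j+1}),\qquad\langle b_i,d_j\rangle<0\ \ (i\in I\setminus I_{j+1}).\tag{12}$$

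If $n_*\notin K_j$, we add a large multiple of a vector separating $n_*$ from $K_j$, so that also $\langle n_*,d_j\rangle>0$.

For some $j\le m$ we have $I_{j+1}=I_j$. For this $j$, let $y\in K_j^\circ$ and $\varepsilon>0$. For small $t>0$, the point $t(y+\varepsilon d_j)$ satisfies the constraints in $I_j$ with equality and all the others strictly. It follows that $I_j=E$ and, letting $\varepsilon\to0$, that $\langle n_*,y\rangle\le0$. Hence $n_*\in K_j^{\circ\circ}=K_j$.

We may therefore define the *depth* $\nu\le m$ of problem (1), and an exponent $\theta$, by

$$\nu=\min\{j:-F(x_*)\in K_j\},\qquad\theta=\min\{1,2^{1-\nu}\}.\tag{13}$$

A multiplier exists exactly when $\nu=0$. The depth depends on $F$ as well as on the constraints.

Below, $c$ and $c'$ denote positive constants which may change from line to line. If the subspaces $W_1,\dots,W_l$ and their sum $W$ are closed, the open mapping theorem gives

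$$\|\Pi_Wx\|\le c\sum_j\|\Pi_{W_j}x\|,\quad\forall x\in H.\tag{14}$$

**Theorem 2.** *Suppose that (3) holds, $C_0=H$, and the $g_i'$ are Lipschitz on bounded sets.*

*(i) Under (A), there is $c$ such that*

$$\|z-x_*\|\le c\big(\|r(z)\|+\operatorname{dist}(z,C)\big),\quad\forall z\in H.$$

*(ii) Under (B), there is $c$ such that*

$$\|z-x_*\|\le c\big(\|r(z)\|+\|r(z)\|^\theta\big),\quad\forall z\in H.\tag{15}$$

*In particular, under (B) a global linear bound holds whenever $\nu\le1$.*

**Proof.** Suppose that (i) or (ii) fails. Then there is a sequence of points $z\ne0$, whose index we omit, along which the corresponding expression in parentheses is $o(\delta)$, where $\delta=\|z\|$. Write $r=r(z)$ and $p=z-r$. In both cases $r=o(\delta)$.

*Step 1: $z\to0$.* Since $0\in\widehat C(z)$, we have $\beta\langle F(z),p\rangle\le\langle r,p\rangle$. By (3),

$$\alpha\delta^2\le\langle n_*,p\rangle+L\delta\|r\|+\beta^{-1}\|r\|\|p\|.\tag{16}$$

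Thus $(\alpha-o(1))\delta^2\le\langle n_*,p\rangle=O(\delta)$, so $\delta$ is bounded and $r\to0$. Since $p\in\widehat C(z)$,

$$g_i(p)\le c\|r\|^2,\qquad i=1,\dots,m.\tag{17}$$

By weak lower semicontinuity, every weak cluster point of $p$ lies in $C$. Hence $\limsup\langle n_*,p\rangle\le0$, and $\delta\to0$.

*Step 2.* We claim that, along a subsequence, there is a set $E'$ with $I_\nu\subseteq E'\subseteq E$ such that

$$P_iz=o(\delta)\ \ (i\in E'),\qquad h_i(z)\ge c\delta^2\ \ (i\in E\setminus E').\tag{18}$$

In case (i) we take $E'=E$, because $\|P_iz\|\le\operatorname{dist}(z,C)$ by (11).

In case (ii), $h_i(x)\ge c\|P_ix\|^2$ on bounded sets for $i\in E$. Choose $\mu\ge0$ with support $I_{j+1}$ and $\sum_i\mu_ib_i\in R_j$. By (14) and (17),

$$\|\Pi_{R_{j+1}}p\|^2\le c\sum_i\mu_ih_i(p)=c\sum_i\mu_i\big(g_i(p)-\langle b_i,p\rangle\big)\le c'\big(\|r\|^2+\|\Pi_{R_j}p\|\big).$$

Since $R_0=\{0\}$, induction gives $\|\Pi_{R_j}p\|=O(\|r\|^{2^{1-j}})$ for $j\ge1$. This is the square-root recursion familiar from [12, 14]. Consequently $P_iz=O(\|r\|+\|r\|^\theta)=o(\delta)$ for $i\in I_\nu$.

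Pass to a subsequence on which all the ratios $\|P_iz\|/\delta$, $i\in E$, converge, and let $E'$ consist of the indices with limit zero. This proves (18).

*Step 3.* The set $\widehat C(z)$ is a nonempty polyhedron. The projection onto it therefore has multipliers $\xi_i\ge0$, which may be unbounded along the sequence:

$$n:=\beta^{-1}r-F(z)=\sum_i\xi_ig_i'(z),\qquad\ell_i:=g_i(z)-\langle g_i'(z),r\rangle\le0,\qquad\xi_i\ell_i=0.$$

We may assume that $J=\{i:\xi_i>0\}$ is constant. Since $\ell_i\to g_i(0)$, we have $J\subseteq I$.

For $i\in I$ we have $\ell_i=\langle b_i,z\rangle+o(\delta)$. Passing to a subsequence, we may assume that each $\langle b_i,z\rangle/\delta$, $i\in I$, has a limit, which is then nonpositive. The set $J'$ of indices with limit zero contains $J$. Put

$$W=\sum_{i\in E'}S_i+\operatorname{span}\{b_i:i\in J'\},\qquad u=z-\Pi_Wz.$$

The subspace $W$ is closed, and (14) gives $u-z=o(\delta)$. We have $u\perp R_\nu$, and eventually $\langle b_i,u\rangle\le0$ for all $i\in I$. Since $n_*\in K_\nu$,

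$$\langle n_*,u\rangle\le0.\tag{19}$$

On the other hand, $\langle n,u\rangle=\sum_{i\in J}\xi_i\langle h_i'(z),u\rangle$. The terms with $i\in E'$ vanish, because $h_i'(z)\in S_i\subseteq W$. For the other terms, convexity and $h_i'(z)=O(\delta)$ give

$$\langle h_i'(z),u\rangle\ge h_i(z)-o(\delta^2).$$

By (18), the terms with $i\in E\setminus E'$ are eventually nonnegative, however large $\xi_i$ may be.

The remaining $\xi_i$ are bounded. Indeed, let $d=d_j$ with $I_j=E$. By (12),

$$\langle n,d\rangle=\sum_{i\in J\setminus E}\xi_i\langle g_i'(z),d\rangle,$$

where the left side is bounded and $\langle g_i'(z),d\rangle\to\langle b_i,d\rangle<0$.

Hence $\langle n,u\rangle\ge-o(\delta^2)$. Together with (19) and (3), this yields

$$o(\delta^2)\ge\langle n_*-n,u\rangle=\langle F(z)-F(0)-\beta^{-1}r,u\rangle\ge\alpha\delta^2-o(\delta^2),$$

a contradiction. □

We now show that under (Q) the exponent cannot be raised for any problem.

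**Theorem 3.** *Suppose that (3) and (Q) hold, $C_0=H$, and the $g_i'$ are Lipschitz on bounded sets. Then there are a constant $c$ and a sequence of points $z\ne x_*$ converging to $x_*$ along which*

$$\|r(z)\|^\theta\le c\|z-x_*\|.\tag{20}$$

*Thus $\theta$ is the largest exponent $\tau$ for which a bound $\|z-x_*\|\le c'\|r(z)\|^\tau$ holds near $x_*$. A linear bound holds, locally or globally, if and only if $\nu\le1$.*

**Proof.** If $\nu=0$, we use the left inequality in (7). Its proof needs only Lipschitz constants on a ball containing $z$ and $x_*$.

Let $\nu\ge1$. Then $I_1\ne\emptyset$, since otherwise all the $K_j$ would equal $K_0$. Fix $\mu\in\mathbb R_+^I$ with support $I_1$ and $\sum_i\mu_ib_i=0$. For $i\in E$ write $h_i(x)=\frac12\langle Q_ix,x\rangle$, where $Q_i$ is symmetric, has range in $S_i$ and is coercive on $S_i$.

As with Newton's method at a double root, we look for a step which halves the component in $R_1$. For $z\in H$ put

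$$\rho=\tfrac12\Pi_{R_1}z,\qquad q=z-\rho,\qquad\psi_i(z)=g_i(z)-\langle g_i'(z),\rho\rangle.$$

Thus $\psi_i(z)$ is the value at $q$ of the $i$-th constraint linearized at $z$. For $i\in I_1$ we have $Q_iz\in R_1$, and the quadratic terms cancel:

$$\psi_i(z)=\langle b_i,q\rangle\ \ (i\in I_1),\qquad\sum_i\mu_i\psi_i(z)=0.\tag{21}$$

*Step 1: construction of $z$.* For $T\ge1$ let $\Delta_T=\{\eta\in\mathbb R_+^I:\sum_i\eta_i\le T\}$. For $\eta\in\Delta_T$ put $\xi=T\mu+\eta$. By the Browder–Minty theorem, the continuous strongly monotone equation

$$F(z)+\sum_{i\in I}\xi_ig_i'(z)=0\tag{22}$$

has a unique solution $z(\eta)$. It is continuous in $\eta$, since

$$\alpha\|z(\eta')-z(\eta)\|\le\sum_i|\eta_i'-\eta_i|\,\|g_i'(z(\eta))\|.$$

By Brouwer's theorem, the map $\eta\mapsto\Pi_{\Delta_T}\big(\eta+(\psi_i(z(\eta)))_{i\in I}\big)$ has a fixed point $\eta$. Write $z=z(\eta)$, $\delta=\|z\|$ and $\sigma=\max\{0,\max_{i\in I}\psi_i(z)\}$. The point $\eta$ maximizes the linear function $\eta'\mapsto\sum_i\eta_i'\psi_i(z)$ on $\Delta_T$. Hence

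$$\sum_i\eta_i\psi_i(z)=T\sigma,\qquad\psi_i(z)=\sigma\ \text{ if }\eta_i>0,\qquad\sum_i\eta_i=T\ \text{ if }\sigma>0.\tag{23}$$

*Step 2: $z\to0$ as $T\to\infty$.* For $i\in I$,

$$\langle g_i'(z),q\rangle=\psi_i(z)+D_i,\qquad D_i:=\langle h_i'(z),z\rangle-h_i(z)\ge0.$$

Taking the inner product of (22) with $q$, and using (21), (23) and (3), we obtain

$$T\sigma+\sum_i\xi_iD_i=-\langle F(z),q\rangle\le\langle n_*,q\rangle-\alpha\delta^2+L\delta\|\rho\|.$$

For $i\in E$ we have $D_i=h_i(z)$. Hence, by (14),

$$\sum_i\xi_iD_i\ge T\sum_i\mu_ih_i(z)\ge cT\|\rho\|^2.$$

Since $L\delta\|\rho\|\le\frac\alpha2\delta^2+\frac{L^2}{2\alpha}\|\rho\|^2$, for large $T$ we get

$$T\sigma+\frac12\sum_i\xi_iD_i+\frac\alpha2\delta^2\le\langle n_*,q\rangle\le\|n_*\|\delta.\tag{24}$$

So $\delta$ is bounded, $\sigma\to0$, and

$$\|\rho\|^2\le c\,\delta/T.\tag{25}$$

For $i\in I$ we have $g_i(q)\le\sigma+c\|\rho\|^2\to0$. Every weak cluster point of $q$ therefore satisfies the constraints in $I$, and a small positive multiple of it belongs to $C$. It follows that $\limsup\langle n_*,q\rangle\le0$, and (24) gives $\delta\to0$. Also $z\ne0$, since otherwise (22) would give $n_*\in K_0$.

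*Step 3: $\|r(z)\|\le2\|\rho\|$ for large $T$.* Suppose that $\sigma>0$ along a sequence $T\to\infty$. By (23) we may assume that $\eta/T\to\bar\eta$ with $\sum_i\bar\eta_i=1$. Dividing (22) by $T$ and passing to the limit gives $\sum_i\bar\eta_ib_i=0$, so the support of $\bar\eta$ lies in $I_1$. For $i$ in this support and large $T$, (21) and (23) give $\langle b_i,q\rangle=\sigma$. Then $\sigma=\sum_i\bar\eta_i\langle b_i,q\rangle=0$, a contradiction.

Thus, for large $T$, $\sigma=0$ and $\psi_i(z)\le0$ on $I$. By (21), $\psi_i(z)=0$ on $I_1$, and with (23) this gives $\xi_i\psi_i(z)=0$ for all $i\in I$. For $i\notin I$ we have $\psi_i(z)\to g_i(0)<0$.

Consequently $q\in\widehat C(z)$, and by (22) the vector $-F(z)$ is normal to $\widehat C(z)$ at $q$. In other words, $q=\Pi_{\widehat C(z)}(q-\beta F(z))$. Since the projection is nonexpansive, $\|r(z)\|\le2\|z-q\|=2\|\rho\|$.

*Step 4: comparison of $\rho$ with $\delta$.* Put

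$$N_j=1+\sum_{i\in I\setminus I_j}\xi_i.$$

For $1\le j\le\nu$ take the inner product of (22) with $d_{j-1}$. By (12), the terms with $i\in I_{j-1}$ vanish, and those with $i\in I_j\setminus I_{j-1}$ equal $\xi_i\langle h_i'(z),d_{j-1}\rangle$. For large $T$, the terms with $i\in I\setminus I_j$ are at most $-c\xi_i$. Since $n_*\notin K_{j-1}$, our choice of $d_{j-1}$ also gives $\langle F(z),d_{j-1}\rangle\le-c$ for large $T$. Therefore

$$N_j\le c\sum_{i\in I_j\setminus I_{j-1}}\xi_i\|h_i'(z)\|.$$

For $i\in E$ we have $\|h_i'(z)\|^2\le2\|Q_i\|D_i$. The Cauchy–Schwarz inequality and (24) now give $N_j^2\le c\,\delta N_{j-1}$, that is,

$$\Big(\frac{N_j}\delta\Big)^2\le c\,\frac{N_{j-1}}\delta,\qquad j=1,\dots,\nu.$$

Since $N_\nu\ge1$ and $N_0\le cT$, iteration yields $T/\delta\ge c\,\delta^{-2^\nu}$. By (25) and Step 3,

$$\|r(z)\|\le2\|\rho\|\le c\,\delta^{2^{\nu-1}},$$

which is (20). The last two assertions follow from (20) and (15). □

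**Remark 3.** Two unit discs with centres $(\pm1,0)$ and the operator $F(x)=x-(0,1)$ give $\nu=1$. This problem has no multiplier, yet the global linear bound holds.

Every depth occurs. Take the well-known system

$$x_1^2\le0,\qquad x_j^2\le x_{j-1}\quad(j=2,\dots,n),$$

and $F(x)=x-e_l$, where $e_l$ is the $l$-th coordinate vector. Then $R_j=\operatorname{span}\{e_1,\dots,e_j\}$ and $\nu=l$, so the exact exponent is $2^{1-l}$.

**Remark 4.** Suppose that $\operatorname{dist}(x,C)\le c\,(\max\{0,g_1(x),\dots,g_m(x)\})^\tau$ on bounded sets, with $0<\tau\le1$, as in [9, 14, 15]. Inserting this bound and (17) into (16) gives the exponent $\tau$ for $r$ on bounded sets. Under (A), Theorem 2(i) gives $\min\{1,2\tau\}$, because $\operatorname{dist}(z,C)\le\|r\|+\operatorname{dist}(p,C)$.

The exponent $\theta$ can be much larger still. For the second system in Remark 3, the points $(t^{2^{n-1}},\dots,t^2,t)$ force $\tau\le2^{-n}$, whereas $\theta=1$ for $l=1$.

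**Remark 5.** The constants in Theorem 2 depend on the problem, and the proof does not compute them. If $\nu\ge1$, then $r(x_*)\ne0$, so there is no analogue of the left inequality in (7).

Condition (B) cannot be replaced by (A) in (15). For $g(x)=\int_0^{|x|}e^{-1/s}\,ds$ and $F(x)=x-1$ on $\mathbb R$ we have $\nu=1$, but $r(z)=g(z)/g'(z)\le z^2$ for $0<z<1$.

## 3 Linearized Measures for Quasi-variational Inequalities

Let each set $C(x)$ in (4) be nonempty and of the form (2), with data depending on $x$. Denote by $r_Q(z)$ the residual (5), at the point $z$, of the variational inequality on the frozen set $C(z)$.

**Theorem 4.** *Suppose that (3) holds and $0\le\gamma<\alpha/L$.*

*(i) Let $\|\Pi_{C(x)}u-\Pi_{C(y)}u\|\le\gamma\|x-y\|$ for all $x,y,u$. Then (4) has a unique solution $x_*$. If the problem on $C(z)$ satisfies the assumptions of Theorem 1, and $k_*(z)$ is its constant (8), then*

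$$\|z-x_*\|\le\frac\alpha{\alpha-\gamma L}\,k_*(z)\|r_Q(z)\|.$$

*(ii) Let $C(x)=\{y:g_i(y-a(x))\le0,\ i=1,\dots,m\}$, where $a:H\to H$ is $\gamma$-Lipschitz and the $g_i$ satisfy the assumptions of Theorem 2(ii). Then (4) has a unique solution $x_*$, and*

$$\|z-x_*\|\le c\big(\|r_Q(z)\|+\|r_Q(z)\|^\theta\big),\quad\forall z\in H.$$

*Here $\theta$ is given by (13), with the cones $K_j$ formed at the point $x_*-a(x_*)$. Under (Q), no larger exponent is valid near $x_*$.*

**Proof.** (i) Let $\mathcal T(u)$ solve the variational inequality on $C(u)$. Nesterov and Scrimali [8] showed that $\mathcal T$ is a contraction with modulus $\gamma L/\alpha$. We include a proof for Hilbert spaces.

Let $x=\mathcal T(u)$, $y=\mathcal T(v)$ and $x_t=\Pi_{C(v)}(x-tF(x))$ for $t>0$. Since $x=\Pi_{C(u)}(x-tF(x))$, we have $\|x_t-x\|\le\gamma\|u-v\|$. The inequalities defining $x_t$ and $y$ give

$$\langle F(x)-F(y),x_t-y\rangle\le t^{-1}\langle x-x_t,x_t-y\rangle.$$

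Using (3) and letting $t\to\infty$, we obtain $\alpha\|x-y\|\le\gamma L\|u-v\|$.

Thus $\mathcal T$ has a unique fixed point $x_*$, and $(1-\gamma L/\alpha)\|z-x_*\|\le\|z-\mathcal T(z)\|$. It remains to apply Theorem 1 on $C(z)$.

(ii) We use the known change of variables $\Phi(x)=x-a(x)$ (see Wachsmuth [13]). Since $\gamma<1$, the map $\Phi$ is a bijection of $H$, and both $\Phi$ and $\Phi^{-1}$ are Lipschitz. Moreover,

$$\langle F(x)-F(y),\Phi(x)-\Phi(y)\rangle\ge(\alpha-\gamma L)\|x-y\|^2.$$

Hence $\widetilde F=F\circ\Phi^{-1}$ is strongly monotone and Lipschitz.

A point $x_*$ solves (4) if and only if $\Phi(x_*)$ solves (1) for $\widetilde F$ on the set $\{y:g_i(y)\le0,\ i=1,\dots,m\}$. The linearization of $C(z)$ at $z$ is $a(z)+\widehat C(\Phi(z))$. Therefore $r_Q(z)$ equals the residual (5) for $\widetilde F$ at $\Phi(z)$, and Theorems 2 and 3 give both assertions. □
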